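\documentclass[review]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\ten}[1]{\boldsymbol{\mathcal{#1}}}
\newcommand{\tX}{\ten{X}}
\newcommand{\tH}{\ten{H}}
\newcommand{\tP}{\ten{P}}
\newcommand{\tG}{\ten{G}}
\newcommand{\tE}{\ten{E}}
\newcommand{\tY}{\ten{Y}}
\newcommand{\tZ}{\ten{Z}}
\newcommand{\hX}{\hat{\ten{X}}}
\newcommand{\M}{\boldsymbol{\mathfrak{M}}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bw}{\boldsymbol{w}}

\begin{document}

\begin{frontmatter}

\title{A short proof of the RIP-based guarantee for low-tubal-rank tensor recovery}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A basic question in tensor data analysis is when a tensor of low rank can be recovered from few noisy measurements. Zhang, Wang, Huang, Wang and Wang proved that Regularized Tensor Nuclear Norm Minimization (RTNNM) is stable under a tensor Restricted Isometry Property (t-RIP). Their proof writes the tail of the error as a convex combination of sparse pieces and averages t-RIP inequalities over the pieces. In this paper, we give a proof with no such decomposition. The error is compared with a single tensor of low tubal rank, which is found by sorting a list of numbers. Both error bounds are then read off from one linear inequality. The argument gives the whole theorem with its original constants. It also covers the wider range $\delta_{tr}<\sqrt{(t-1)/(n_3+t-1)}$ and yields a smaller Frobenius error bound.
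\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec:intro}

Videos, hyperspectral images and many other data sets are indexed by more than two variables, and are often close to tensors of low rank. Low-Rank Tensor Recovery (LRTR) uses this structure to reconstruct them from incomplete information, as Compressed Sensing (CS) does for sparse vectors and Low-Rank Matrix Recovery (LRMR) does for matrices.

In LRTR one observes $\by=\M(\tX)+\bw$, where $\tX\in\mathbb{R}^{n_1\times n_2\times n_3}$ is unknown, $\M:\mathbb{R}^{n_1\times n_2\times n_3}\to\mathbb{R}^m$ is linear and $\bw$ is noise. The tensor Singular Value Decomposition (t-SVD) \cite{KM} supplies a notion of rank, the tubal rank, and a convex penalty, the tensor nuclear norm $\|\cdot\|_*$ \cite{Lu}. For a parameter $\lambda>0$, the Regularized Tensor Nuclear Norm Minimization (RTNNM) model estimates $\tX$ by solving
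\begin{equation}\label{model}
\min_{\tZ\in\mathbb{R}^{n_1\times n_2\times n_3}}\ \|\tZ\|_*+\frac{1}{2\lambda}\|\by-\M(\tZ)\|_2^2 .
\end{equation}
Zhang et al.\ \cite{ZWHWW} analyzed this model through the following version of the Restricted Isometry Property (RIP).

\begin{definition}[t-RIP \cite{ZWHWW}]
Let $k$ be a positive integer. The map $\M$ has the t-RIP of order $k$ if, for some $\delta\in[0,1)$, every tensor $\tZ$ of tubal rank at most $k$ obeys
\begin{equation}\label{rip}
(1-\delta)\|\tZ\|_F^2\le\|\M(\tZ)\|_2^2\le(1+\delta)\|\tZ\|_F^2 .
\end{equation}
The least such $\delta$ is written $\delta_k$. As in \cite{CZ} and in the appendix of \cite{ZWHWW}, a non-integer order is rounded up, so that $\delta_{tr}=\delta_{\lceil tr\rceil}$.
\end{definition}

We now recall how guarantees of this kind have been proved. For constrained CS and LRMR, Cai and Zhang \cite{CZ} showed that $\delta_{tr}<\sqrt{(t-1)/t}$ is sufficient for $t>1$ and sharp for $t\ge4/3$. Their tool is the sparse representation of a polytope: a vector with bounded $\ell_1$ and $\ell_\infty$ norms is a convex combination of sparse vectors obeying the same bounds. This lemma was also found by Xu and Xu \cite{XX}, and Traonmilin and Gribonval \cite{TG} extended the method to general cones. For regularized LRMR, Wang et al.\ \cite{WZW}, following Ge et al.\ \cite{Ge}, reached the same threshold with the same lemma. In 2019, Zhang et al.\ \cite[Theorem 4.1]{ZWHWW} carried that proof over to \eqref{model} and obtained stable recovery when
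\begin{equation}\label{oldcond}
\delta_{tr}<\sqrt{\frac{t-1}{n_3^2+t-1}}\qquad\text{for some }t>1 .
\end{equation}
In 2026, R.~Y.~Zhang \cite{RYZ} determined the sharp thresholds for the matrix LASSO with the noise measured in the dual norm. That analysis also uses the polytope lemma.

The aim of this paper is to prove \cite[Theorem 4.1]{ZWHWW} without any convex decomposition. The point is that the tail of the error needs to be tested against only one linear functional. It is therefore enough to move the mass of the tail to the places where this functional is smallest, and then to polarize \eqref{rip} once. Apart from the t-SVD, the only result we quote is Mirsky's inequality for singular values.

Section \ref{sec:prelim} fixes the notation and Section \ref{sec:lemmas} presents the lemmas. Section \ref{sec:main} proves the theorem. Section \ref{sec:disc} compares the two proofs and examines the threshold, and Section \ref{sec:concl} concludes. The proof of Lemma \ref{lem:key} is in \ref{app}.

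\section{Notations and Preliminaries}\label{sec:prelim}

Bold calligraphic letters denote real tensors of size $n_1\times n_2\times n_3$, with the entrywise inner product $\langle\cdot,\cdot\rangle$ and its norm $\|\cdot\|_F$. The singular values of a matrix are $\sigma_1\ge\sigma_2\ge\cdots$, continued by zeros. The Fourier slices $\bar{\boldsymbol X}^{(1)},\dots,\bar{\boldsymbol X}^{(n_3)}$ of $\tX$ are the frontal slices of its discrete Fourier transform along the third dimension. We write $\sigma_{i\ell}(\tX)=\sigma_i(\bar{\boldsymbol X}^{(\ell)})$. By Parseval's identity, $\|\tX\|_F^2=\frac1{n_3}\sum_{i,\ell}\sigma_{i\ell}(\tX)^2$. We state the standard notions in their Fourier form.

\begin{definition}[Tubal rank and tensor nuclear norm \cite{Lu}]
The tubal rank of $\tX$ is the largest rank of its Fourier slices. Its tensor nuclear norm is $\|\tX\|_*=\frac1{n_3}\sum_{i,\ell}\sigma_{i\ell}(\tX)$.
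\end{definition}

\begin{theorem}[t-SVD \cite{KM,Lu}]
Every $\tX$ is a sum $\sum_{i\ge1}\tX_i$ of real tensors, with $\tX_i=\boldsymbol 0$ for $i>\min(n_1,n_2)$, such that for each $\ell$ the $\ell$th Fourier slices of $\tX_1,\tX_2,\dots$ are the successive terms $\sigma_{i\ell}(\tX)\boldsymbol u_{i\ell}\boldsymbol v_{i\ell}^*$ of an SVD of $\bar{\boldsymbol X}^{(\ell)}$.
\end{theorem}

In t-product notation, $\tX_i=\ten U(:,i,:)*\ten S(i,i,:)*\ten V(:,i,:)^*$. We put
\[
\tX_{\max(r)}=\sum_{i\le r}\tX_i,\qquad \tX_{-\max(r)}=\sum_{i>r}\tX_i .
\]
The first is a best approximation of $\tX$ in $\|\cdot\|_F$ by tensors of tubal rank at most $r$.

\begin{proposition}\label{prop:basic}
The tensors $\tX_i$ are pairwise orthogonal, $\|\tX_i\|_F$ is nonincreasing in $i$, and a linear combination of $k$ of them has tubal rank at most $k$. Moreover,
\begin{align}
\|\tX_{\max(r)}\|_*&\le\sqrt r\,\|\tX_{\max(r)}\|_F,\label{head}\\
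\sum_{i>r}\|\tX_i\|_F&\le\sqrt{n_3}\,\|\tX_{-\max(r)}\|_* .\label{tail}
\end{align}
\end{proposition}

\begin{proof}
The first three claims hold in each Fourier slice. Inequality \eqref{head} is the Cauchy--Schwarz inequality for $rn_3$ numbers. Summing $\|\tX_i\|_F\le n_3^{-1/2}\sum_\ell\sigma_{i\ell}(\tX)$ over $i>r$ gives \eqref{tail}.
\end{proof}

\section{Some Key Lemmas}\label{sec:lemmas}

From now on $r$ is a positive integer, $t>1$, $k=\lceil tr\rceil$ and $\delta=\delta_{tr}<1$. Note that $k-r\ge\max\{1,(t-1)r\}$. We keep the constants of \cite{ZWHWW},
\[
\eta_1=\frac{2}{(1-\delta)\sqrt{1+\delta}},\qquad
\eta_2=\frac{\sqrt{n_3}\,\delta}{\sqrt{(1-\delta^2)(t-1)}} .
\]

\begin{lemma}[Mirsky \cite{Mirsky}]\label{lem:mirsky}
Complex matrices $\boldsymbol A,\boldsymbol B$ of the same size satisfy
\[
\sum_i|\sigma_i(\boldsymbol A)-\sigma_i(\boldsymbol B)|\le\sum_i\sigma_i(\boldsymbol A-\boldsymbol B).
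\]
\end{lemma}

The next lemma is the only place where the t-RIP is used. Its first inequality is the robust null space property of \cite[Lemma 3.2]{ZWHWW} for the $r$ leading terms, which we prove by a different method.

\begin{lemma}\label{lem:key}
Every tensor $\tH$ satisfies
\begin{align}
\|\tH_{\max(r)}\|_F&\le\eta_1\|\M(\tH)\|_2+\frac{\eta_2}{\sqrt r}\|\tH_{-\max(r)}\|_*,\label{key1}\\
\|\tH\|_F&\le\eta_1\|\M(\tH)\|_2+\Big(\frac{\eta_2}{\sqrt r}+\sqrt{\frac{n_3}{k-r}}\Big)\|\tH_{-\max(r)}\|_* .\label{key2}
\end{align}
\end{lemma}

\begin{proof}
The proof is given in \ref{app}.
\end{proof}

The last lemma is the usual consequence of optimality; compare \cite[Lemma 3.3]{ZWHWW}. The signal and the error need not share singular vectors, so we use Mirsky's inequality, as is done for matrices in \cite{OMFH,WZW}.

\begin{lemma}\label{lem:opt}
Let $\by=\M(\tX)+\bw$ with $\|\bw\|_2\le\epsilon$, let $\hX$ solve \eqref{model}, and put $\tH=\hX-\tX$. Then
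\[
\tfrac12\|\M(\tH)\|_2^2-\epsilon\|\M(\tH)\|_2
\le\lambda\big(\|\tH_{\max(r)}\|_*-\|\tH_{-\max(r)}\|_*+2\|\tX_{-\max(r)}\|_*\big).
\]
\end{lemma}

\begin{proof}
Comparing the objective at $\hX$ and at $\tX$ gives
\[
\tfrac12\|\M(\tH)\|_2^2-\langle\bw,\M(\tH)\rangle\le\lambda\big(\|\tX\|_*-\|\tX+\tH\|_*\big),
\]
and $\langle\bw,\M(\tH)\rangle\le\epsilon\|\M(\tH)\|_2$. Lemma \ref{lem:mirsky}, applied to the Fourier slices of $\tX$ and $-\tH$, gives
\begin{align*}
\|\tX+\tH\|_*&\ge\frac1{n_3}\sum_{i,\ell}|\sigma_{i\ell}(\tX)-\sigma_{i\ell}(\tH)|\\
&\ge\|\tX_{\max(r)}\|_*-\|\tH_{\max(r)}\|_*+\|\tH_{-\max(r)}\|_*-\|\tX_{-\max(r)}\|_* .
\end{align*}
Since $\|\tX\|_*=\|\tX_{\max(r)}\|_*+\|\tX_{-\max(r)}\|_*$, the claim follows.
\end{proof}

\section{Main Results}\label{sec:main}

We can now state the theorem. Condition \eqref{oldcond} implies \eqref{cond} below, and $C_1,\dots,C_4$ are exactly the constants of \cite{ZWHWW}. The statement therefore contains \cite[Theorem 4.1]{ZWHWW}.

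\begin{theorem}\label{thm:main}
Let $\tX\in\mathbb{R}^{n_1\times n_2\times n_3}$ and $\by=\M(\tX)+\bw$ with $\|\bw\|_2\le\epsilon$. Suppose that
\begin{equation}\label{cond}
\delta_{tr}<\sqrt{\frac{t-1}{n_3+t-1}}
\end{equation}
for some $t>1$, and put
\[
b=\sqrt r\eta_1\lambda+\epsilon,\qquad K=\frac1{\sqrt r}+\sqrt{\frac{n_3}{\lceil tr\rceil-r}} .
\]
Then every solution $\hX$ of \eqref{model} satisfies
\begin{align}
\|\M(\hX-\tX)\|_2&\le C_1\|\tX_{-\max(r)}\|_*+C_2,\label{res1}\\
\|\hX-\tX\|_F&\le\frac{2K}{1-\eta_2}\Big(\|\tX_{-\max(r)}\|_*+\frac{b^2}{\lambda}\Big)\label{res2}\\
&\le C_3\|\tX_{-\max(r)}\|_*+C_4,\label{res3}
\end{align}
where
\begin{align*}
C_1&=\frac{2}{\sqrt r\eta_1},\qquad C_2=2b,\\
C_3&=\frac{2\sqrt r\eta_1(2\sqrt{n_3r}+1+\eta_2)\lambda+2(\sqrt{n_3r}+\eta_2)\epsilon}{r\eta_1(1-\eta_2)\lambda},\\
C_4&=\frac{(\sqrt{n_3r}+1)\eta_1\lambda+(\sqrt{n_3r}-\sqrt{n_3}\eta_2+\sqrt{n_3}+1)\epsilon}{(1-\eta_2)\lambda}\cdot 2b .
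\end{align*}
\end{theorem}

\begin{proof}
Condition \eqref{cond} says that $n_3\delta^2<(1-\delta^2)(t-1)$, that is, $\eta_2<1$. Write
\[
\tH=\hX-\tX,\quad a=\|\M(\tH)\|_2,\quad\tau=\|\tH_{-\max(r)}\|_*,\quad e=\|\tX_{-\max(r)}\|_* .
\]
By \eqref{head} and \eqref{key1}, $\|\tH_{\max(r)}\|_*\le\sqrt r\eta_1a+\eta_2\tau$. So Lemma \ref{lem:opt} gives
\[
\tfrac12a^2-ba+\lambda(1-\eta_2)\tau\le2\lambda e .
\]
Since $\frac12a^2\ge2ba-2b^2$, we obtain the linear inequality
\begin{equation}\label{linear}
\frac b\lambda\,a+(1-\eta_2)\tau\le2\Big(e+\frac{b^2}\lambda\Big).
\end{equation}
Dropping the term in $\tau$ and using $b/\lambda\ge\sqrt r\eta_1$ proves \eqref{res1}. Next, $\eta_1\le Kb/\lambda$ and $0\le\eta_2<1$, so \eqref{key2} gives
\[
\|\tH\|_F\le K\Big(\frac b\lambda\,a+\tau\Big)\le\frac K{1-\eta_2}\Big(\frac b\lambda\,a+(1-\eta_2)\tau\Big).
\]
Together with \eqref{linear}, this proves \eqref{res2}. Finally, $k-r\ge1$ and $r\ge1$ imply
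\[
K\le\frac{\sqrt{n_3r}+1}{\sqrt r},\qquad Kb\le(\sqrt{n_3r}+1)(\eta_1\lambda+\epsilon).
\]
Hence $\frac{2K}{1-\eta_2}\le C_3$ and $\frac{2Kb^2}{(1-\eta_2)\lambda}\le C_4$, which is \eqref{res3}.
\end{proof}

The wider range \eqref{cond} is implicit in \cite{ZWHWW}, where \eqref{oldcond} serves only to ensure $\eta_2<1$. The bound \eqref{res2} improves on \eqref{res3} by a factor of order at least $\sqrt r$ when $n_3$, $t$ and $\delta$ are fixed, because $K=O(r^{-1/2})$. For matrices of rank at most $r$, a bound of this order is known; see the account of the work of Wang et al.\ in \cite[Section II]{RYZ}.

A common choice ties the parameter to the noise level by $\epsilon=\lambda/2$. Substituting this in \eqref{res1} and \eqref{res3} gives \cite[Corollary 4.2]{ZWHWW}, and substituting it in \eqref{res2} gives the following stronger form.

\begin{corollary}
Let $\by=\M(\tX)+\bw$ with $\|\bw\|_2\le\lambda/2$, and let \eqref{cond} hold for some $t>1$. Then every solution $\hX$ of \eqref{model} satisfies
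\begin{align*}
\|\M(\hX-\tX)\|_2&\le\frac2{\sqrt r\eta_1}\|\tX_{-\max(r)}\|_*+(2\sqrt r\eta_1+1)\lambda,\\
\|\hX-\tX\|_F&\le\frac{2K}{1-\eta_2}\Big(\|\tX_{-\max(r)}\|_*+\big(\sqrt r\eta_1+\tfrac12\big)^2\lambda\Big).
\end{align*}
\end{corollary}

\section{Discussion}\label{sec:disc}

Nothing in this section is needed for Theorem \ref{thm:main}.

\subsection{Comparison with the Earlier Proof}

The proof in \cite{ZWHWW} quotes the polytope lemma, which is established in \cite{CZ} by an induction on the size of the support. It applies the lemma twice, to the tensor and to its block diagonal Fourier matrix. It then averages t-RIP inequalities over two families of test tensors with coefficients tuned to $\delta$. In \ref{app}, all of this is replaced by the identity \eqref{exchange} and one polarization. The tensor structure enters Lemma \ref{lem:key} only through Proposition \ref{prop:basic}. In the theorem itself, \eqref{linear} replaces the successive substitutions between bounds for the head and for the tail.

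The ingredients have precedents. Enlarging the head until the tail is flat enough is an idea of \cite{CZ}, and a splitting index like ours occurs in the formula for the $k$-support norm \cite{AFS}. Restricting the measurement map to the singular directions of the error is the device of \cite{OMFH}. The polarization inequality is standard \cite[Chapter 6]{FR}. Identity \eqref{exchange} is the finite case of the bathtub principle \cite[Theorem 1.14]{LL}, and it can be viewed as a dual form of the polytope lemma. Our contribution is to observe that this elementary dual form, for one functional, already gives the full result.

\subsection{Sharpness of the Threshold}

Let $\delta_*$ be the right side of \eqref{cond}. For $t\ge1+n_3/3$, it cannot be replaced by a larger number independent of $r$, $n_1$ and $n_2$. To see this, we adapt the counterexample of \cite{CZ} by placing the whole tail in one Fourier slice. A similar dependence on the number of blocks is known for sparsity in levels \cite{BH,TG}.

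The assumption on $t$ gives $\alpha:=1/\delta_*-1\in(0,1]$. Put $N=\lceil n_3r/\alpha\rceil-1$ and $n_1=n_2=r+N$. Let every Fourier slice of $\tX$ be $\mathrm{diag}(\boldsymbol I_r,\boldsymbol 0)$. Let the first Fourier slice of $\tZ$ be $\mathrm{diag}(\boldsymbol 0,\alpha\boldsymbol I_N)$, and let its other slices vanish. Both tensors are real, $\tX$ has tubal rank $r$, and $\|\tZ\|_*=N\alpha/n_3<r=\|\tX\|_*$. For $\tH=\tX-\tZ$ we have, as $r\to\infty$,
\[
p:=\frac{\|\tH_{\max(k)}\|_F^2}{\|\tH\|_F^2}\le\frac{n_3r+(k-r)\alpha^2}{n_3r+N\alpha^2}
\longrightarrow\frac{n_3+(t-1)\alpha^2}{n_3(1+\alpha)}=\frac{2\delta_*}{1+\delta_*} .
\]
Let $\M$ be $\sqrt{2/(2-p)}$ times the orthogonal projection onto $\tH^\perp\cong\mathbb R^m$. If $\tY$ has unit norm and tubal rank at most $k$, then $\langle\tY,\tH\rangle\tY$ is no closer to $\tH$ than $\tH_{\max(k)}$ is, so $\langle\tY,\tH\rangle^2\le p\|\tH\|_F^2$. Hence $\delta_{tr}\le p/(2-p)\le\delta_*+o(1)$.

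Now take the noiseless data $\by=\M(\tX)=\M(\tZ)$. For every $\lambda$, each solution of \eqref{model} has $\|\hX\|_*\le\|\tZ\|_*<\|\tX\|_*$. So $\hX$ does not tend to $\tX$ as $\lambda\to0$, and stable recovery fails.

\section{Conclusion}\label{sec:concl}

We have proved the t-RIP guarantee of \cite{ZWHWW} for the RTNNM model, for every $t>1$ and with the original constants, by comparing the error with one tensor of low tubal rank. For $n_3=1$ the argument reaches the Cai--Zhang threshold $\sqrt{(t-1)/t}$ without the polytope lemma. For general $n_3$ it reaches a threshold that is optimal when $t\ge1+n_3/3$. We have not determined the optimal tensor threshold for smaller $t$.

\appendix
\section{Proof of Lemma \ref{lem:key}}\label{app}

\begin{proof}
We may assume $\tH\ne\boldsymbol 0$. Let $h_i=\|\tH_i\|_F$, and let $\tE_i=\tH_i/h_i$ whenever $h_i>0$. By Proposition \ref{prop:basic}, $h_1\ge h_2\ge\cdots$, the $\tE_i$ are orthonormal, and \eqref{rip} holds on the span of any $k$ or fewer of them. Put
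\[
T_j=\sum_{i>j}h_i,\qquad a=\|\M(\tH)\|_2,\qquad\beta=\sqrt{\frac{n_3}{k-r}}\,\|\tH_{-\max(r)}\|_* .
\]

\noindent\emph{\textbf{Step 1: One Test Tensor.}}
Choose $j\in\{r,\dots,k-1\}$ to minimize $T_j/(k-j)$, and call the minimum $\phi$. Then $T_j=(k-j)\phi$ and $T_{j+1}\ge(k-j-1)\phi$, the latter trivially if $j=k-1$. Subtracting gives $h_{j+1}\le\phi$. Also $\phi\le T_r/(k-r)$. With \eqref{tail}, we have shown that
\begin{equation}\label{flat}
h_i\le\phi\ \ (i>j),\qquad\sum_{i>j}h_i=(k-j)\phi,\qquad(k-j)\phi^2\le\frac{T_r^2}{k-r}\le\beta^2 .
\end{equation}
Let $\tP=\tH_{\max(j)}$ and $x=\|\tP\|_F>0$.

If $\phi=0$, then $\tH=\tP$, and we set $\tG=\tP$. Otherwise the set $I=\{i>j:h_i>0\}$ has at least $k-j$ elements, by \eqref{flat}. Sort the numbers $c_i=\langle\M(\tP),\M(\tE_i)\rangle$, $i\in I$. Let $L\subseteq I$ index the $k-j$ smallest, let $\theta=\max_{i\in L}c_i$, and set
\[
\tG=\tP+\phi\sum_{i\in L}\tE_i .
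\]
The coefficients of $\tH-\tG$ in the $\tE_i$ sum to zero, so we may subtract $\theta$ from every $c_i$ to get
\begin{equation}\label{exchange}
\langle\M(\tP),\M(\tH-\tG)\rangle=\sum_{i\in L}(\phi-h_i)(\theta-c_i)+\sum_{i\in I\setminus L}h_i(c_i-\theta).
\end{equation}
Every term on the right is nonnegative. In both cases, therefore, $\tP$ and $\tG$ lie in a span $V$ of at most $k$ of the $\tE_i$, and
\begin{equation}\label{test}
\langle\M(\tP),\M(\tG)\rangle\le\langle\M(\tP),\M(\tH)\rangle,\quad
\langle\tP,\tG\rangle=x^2,\quad\|\tG\|_F^2\le x^2+\beta^2 .
\end{equation}

\noindent\emph{\textbf{Step 2: One Polarization.}}
For $\tY,\tZ\in V$ of unit norm, \eqref{rip} gives
\[
4\langle\M(\tY),\M(\tZ)\rangle\ge(1-\delta)\|\tY+\tZ\|_F^2-(1+\delta)\|\tY-\tZ\|_F^2=4\langle\tY,\tZ\rangle-4\delta .
\]
Apply this to $\tP/x$ and $\tG/\|\tG\|_F$. By \eqref{test} and $\|\M(\tP)\|_2\le\sqrt{1+\delta}\,x$,
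\[
x^2-\delta x\sqrt{x^2+\beta^2}\le\langle\M(\tP),\M(\tG)\rangle\le\langle\M(\tP),\M(\tH)\rangle\le\sqrt{1+\delta}\,xa .
\]
Thus $x\le\sqrt{1+\delta}\,a+f(x)$, where $f(z)=\delta\sqrt{z^2+\beta^2}$. The function $f$ is $\delta$-Lipschitz and fixes $x_0=\delta\beta/\sqrt{1-\delta^2}$. So either $x\le x_0$, or $x-x_0\le\sqrt{1+\delta}\,a+\delta(x-x_0)$. In either case,
\[
x\le\frac{\sqrt{1+\delta}}{1-\delta}\,a+\frac{\delta\beta}{\sqrt{1-\delta^2}}
\le\eta_1a+\frac{\eta_2}{\sqrt r}\|\tH_{-\max(r)}\|_*,
\]
where the last step uses $1+\delta\le2$ and $k-r\ge(t-1)r$.

Since $j\ge r$, we have $\|\tH_{\max(r)}\|_F\le x$, which proves \eqref{key1}. By \eqref{flat}, $\|\tH-\tP\|_F^2=\sum_{i>j}h_i^2\le(k-j)\phi^2\le\beta^2$. Hence $\|\tH\|_F\le x+\beta$, which proves \eqref{key2}.
\end{proof}

\end{document}
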